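# No Feature Map Beats Polynomials: The Cost of Reducing Multiclass to Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well binary linear classifiers, given arbitrary features and an arbitrary decoder, can imitate a linear winner-take-all (WTA) classifier. The main theorem covers every problem defined by $n$ linear scores on $\mathbb R^d$, where $d\ge n+2$, including multiclass, ranking and constraint classification. It states that a feature space of dimension below $\binom{D+d-n}{D+1}$ has no better distribution independent accuracy than the polynomials of degree $D$. Consequently, for $k$ classes and $d\ge k^2$, the best accuracy of $q$ binary classifiers over $r>d$ features is
$$\Theta\Big(\tfrac1k\min\Big\{k,\ \sqrt{q\log r/\log d},\ q/\log q\Big\}\Big).$$
With polynomially many features, the quadratic cost of all-versus-all is therefore unavoidable, even for constant accuracy.

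## 1 Introduction

Problems with many classes are usually solved with tools built for two. The target is often modeled as a WTA function $x\mapsto\operatorname{argmax}_i w_i\cdot x$, and the learner combines the answers of several binary linear classifiers. One-versus-all (OvA) uses $k$ of them, and all-versus-all (AvA) uses $\binom k2$ [HT98]. Output codes [DB95, ASS00] and label trees may evaluate as few as $\log_2k$.

Har-Peled, Roth and Zimak [HRZ02] showed that OvA training can fail on data that a WTA function classifies perfectly. They also noted that AvA gains expressiveness at a quadratic price. The usual reply is that strong enough binary classifiers remove the difficulty [RK04]. Daniely, Sabato and Shalev-Shwartz [DSS12] proved that OvA needs $\tilde\Omega(dk)$ features to contain WTA, and that codes with randomly assigned labels fail when the classes greatly outnumber the parameters. Neither result limits a learner with many well chosen features.

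Bounds that hold for all feature maps have mainly concerned a single classifier, either exact [BES02, For02] or approximate [CMW25, BHKR26]. The closest is due to Bun and Juvekar [BJ26], who show that intersections of two halfspaces need $2^{\Omega(d)}$ features. They leave open the question of [HHP⁺22] whether any number of features depending only on $d$ is enough. For the square loss, random feature models in high dimension are known to behave like low degree polynomials [GMMM21].

This paper shows that, in the worst case over tasks, *every* feature space is at most as good as the polynomials of a degree determined by its dimension. The comparison loses nothing in accuracy, in the number of classifiers, or in the form of the decoder. Section 2 states this theorem.

In Section 3, we use the theorem to find the trade-off between classifiers, features and accuracy for WTA. In Section 4, we prove it. The hard data lie near a random affine subspace at a random scale, where the signs of any bounded-dimensional family of functions turn out to look like signs of polynomials.

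## 2 Learning Problems

**Definition 1 (Rule and Task)** A *rule* is a map $h$ from $\mathbb R^n$ to a finite label set, where each label specifies which elements of a finite output set $\mathcal O$ are correct. A point $s$ is *regular* if $h$ is constant near $s$. A *task* on a finite set $X\subset\mathbb R^d$ consists of a matrix $W\in\mathbb R^{n\times d}$ and a distribution on points $x\in X$ for which $Wx$ is regular. The label of $x$ is $h(Wx)$.

The rule $\mathrm{WTA}_k$ has $n=k$ and $h=\operatorname{argmax}$. Ranking has $h=\operatorname{argsort}$. In constraint classification [HRZ02], a label is a partial order, and the correct outputs are the full orders that extend it.

**Definition 2 (Scheme)** A *scheme* $\mathcal S$ with $q$ tests is a nonempty set of decoders $T:\{\pm1\}^q\to\mathcal O$. A *feature space* $\Phi$ is a linear space of real functions that contains the constants. A *hypothesis* over $\Phi$ is a map $T(\operatorname{sign}f_1,\dots,\operatorname{sign}f_q)$ with $T\in\mathcal S$ and $f_l\in\Phi$, where $\operatorname{sign}0=-1$.

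The scheme $\mathrm{Code}_q$ allows all decoders. The scheme $\mathrm{Tree}_q$ has one test at each internal node of a complete binary tree of depth $q$, and allows all labelings of the leaves.

**Definition 3 (Accuracy)** Let
$$\operatorname{acc}(h,\mathcal S;d,r)=\inf_X\ \sup_{\dim\Phi\le r}\ \inf_{\text{task}}\ \max_{\text{hypothesis}}\ \Pr[\text{the output is correct}],$$
where $X\subset\mathbb R^d$ is finite and $\Phi$ is a feature space on $X$. Let $\operatorname{poly}(h,\mathcal S;D)$ be the infimum, over finitely supported distributions on regular points of $\mathbb R^n$, of the best accuracy of a hypothesis over the polynomials of degree at most $D$ on $\mathbb R^n$.

The features may be tailored to $X$, and the tests and decoder may be chosen with full knowledge of the task. An upper bound on $\operatorname{acc}$ therefore applies to every training algorithm and every sample size.

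**Theorem 4 (Polynomials Are Optimal).** *Let $d\ge n+2$ and $D\ge0$. For every rule $h$ and scheme $\mathcal S$:*

*(a) if $r<\binom{D+d-n}{D+1}$, then $\operatorname{acc}(h,\mathcal S;d,r)\le\operatorname{poly}(h,\mathcal S;D)$;*

*(b) if $r\ge\binom{D+d}{D}$, then $\operatorname{acc}(h,\mathcal S;d,r)\ge\operatorname{poly}(h,\mathcal S;D)$.*

Part (b) holds because a polynomial in $Wx$ is a polynomial in $x$ of no larger degree. Part (a) is proved in Section 4. For fixed $n,D$ and large $d$, both parts apply to every $r$ from about $d^D/D!$ to about $d^{D+1}/(D+1)!$. Throughout that range the polynomial kernel of degree $D$ is exactly optimal, and additional features gain nothing.

| Features $r$ | Code length for accuracy $0.9$ | Accuracy with $k$ tests | Tree depth for accuracy $0.9$ |
|---|---|---|---|
| $d<r\le d^{O(1)}$ | $\Theta(k^2)$ | $\Theta(1/\sqrt k)$ | $\Theta(k)$ |
| $d^D$, $2\le D\le k$ | $\Theta(k^2/D+k\log k)$ | $\Theta(\min\{\sqrt{D/k},1/\log k\})$ | $\Omega(k/D)$ |
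| arbitrarily large | $\Theta(k\log k)$ | $\Theta(1/\log k)$ | $O(\log^2k)$ by [TY94] |

**Table 1.** The consequences for $\mathrm{WTA}_k$ when $d\ge k^2$.

## 3 Learning with Polynomial Tests

Theorem 4 reduces the study of arbitrary features to that of polynomials in the scores. In this section $\log$ has base 2.

### 3.1 Algorithm

The tests below are products of score differences, as in [TY94]. They form a sparse parity check [Gal62] of the sorted order.

**Lemma 1.** *If $D\ge1$, $2\le k'\le k$ and $q\ge32k'\lceil\log k'\rceil+2k'^2/D$, then $\operatorname{poly}(\mathrm{WTA}_k,\mathrm{Code}_q;D)\ge0.9\,k'/k$.*

*Proof.* Given a distribution, keep the $k'$ most probable classes. For each pair $i<j$ of them take the factor $s_i-s_j+\delta$, where $\delta>0$ is so small that it only breaks ties.

Put $w_0=k'\lceil\log k'\rceil$. Throw four copies of every factor independently into $32w_0$ bins. Split each bin into groups of at most $D$ factors, and use the product of each group as a test. There are at most $q$ tests, and they determine the sign of the product in each bin. The decoder outputs the first class of any ordering that yields these signs.

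Consider an ordering that differs from the true one on $w\ge1$ pairs. It yields the same signs exactly when $4w$ balls leave an even count in every bin. This has probability $\mathbb EZ^{4w}$, where $Z$ is the mean of $32w_0$ random signs, so the probability is nonincreasing in $w$. A union bound over pairings of the balls shows that it is at most $(w/8w_0)^{2w}$.

Counting inversion tables gives at most $\binom{k'+w}{w}\le(e(k'+w)/w)^w$ such orderings. Hence some false ordering collides with the true one with probability at most
$$\sum_{w=1}^{w_0}(e/32)^w+k'!\,8^{-2w_0}<0.1 .$$
Some fixed choice of bins does at least as well as this average. ∎

### 3.2 Transformation

For upper bounds on accuracy we use scores of very different magnitudes, at which one monomial dominates each polynomial. The device is standard in real algebraic geometry [ABR96].

**Definition 5 (Lexicographic Test)** Let $D\ge1$. An *abstract input* is an ordering $\pi$ of $\{1,\dots,n\}$ together with signs $\epsilon\in\{\pm1\}^n$. Its *realization* at scale $M>1$ is the vector with $s_{\pi_i}=\epsilon_{\pi_i}M^{(D+1)^{n-i}}$.

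A *lexicographic test* is a nonempty set of exponent vectors $u$ of total degree at most $D$, each with a sign $c_u$. Its *leading vector* for $\pi$ maximizes $(u_{\pi_1},\dots,u_{\pi_n})$ lexicographically. Its answer is $c_u\prod_i\epsilon_i^{u_i}$ for the leading $u$.

**Lemma 2.** *Suppose that all realizations are regular and that their labels do not depend on $M$. For any distribution on abstract inputs, $\operatorname{poly}(h,\mathcal S;D)$ is at most the best accuracy of $\mathcal S$ with lexicographic tests.*

*Proof.* Let $B=(D+1)^n$, $M_1=2B^2$ and $M_{i+1}=M_i^{2B}$. Realize the input at a uniformly random scale among $M_1,\dots,M_L$.

We may assume that each test polynomial is nonzero and that its largest coefficient has absolute value 1. Call $M$ *safe* if no coefficient has absolute value in $(M^{-B},M^{-1/2})$. These intervals are disjoint, so the number of unsafe scales is bounded independently of $L$ and of the polynomials.

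At a realization, the absolute values of the monomials are distinct integer powers of $M$ between $1$ and $M^{B-1}$. At a safe scale, keep the terms whose coefficients are at least $M^{-1/2}$ in absolute value. The leading kept term exceeds every other term by a factor of at least $M^{1/2}>B$, so it determines the sign. Thus the polynomials act as lexicographic tests at every safe scale. Let $L\to\infty$. ∎

### 3.3 Comparison to "One vs. All" and "All vs. All"

**Theorem 6.** *For $k,q\ge2$ and $D\ge1$, with absolute implied constants,*
$$\operatorname{poly}(\mathrm{WTA}_k,\mathrm{Code}_q;D)=\Theta\big(\min\{k,\sqrt{qD},q/\log q\}/k\big).$$
*For any $q$, this accuracy equals 1 only if $qD\ge\binom k2$.*

*Proof.* For the lower bound, apply Lemma 1 with $k'$ a small constant multiple of the minimum. If this gives $k'<2$, output the most probable class.

For the upper bound we use Lemma 2. Let the input $(\pi,j)$ have negative signs exactly on $\pi_1,\dots,\pi_{j-1}$, so that its winner is $\pi_j$. Choose $\pi$ uniformly, and choose $j$ uniformly in $J=\{j:k/3<j\le2k/3\}$. Note that $|J|\ge k/4$.

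*Counting bits.* This is an augmented indexing argument [MNSW98]. Let $c(\pi)\in\{\pm1\}^q$ list the signs of the leading vectors. The leading exponents of $\pi_1,\dots,\pi_{j-1}$ depend only on that prefix. The output is therefore a function of $c(\pi)$ and the prefix.

For fixed $c$, let $N_c$ count the $j\in J$ at which this function, given $c$, returns $\pi_j$. Conditionally on the prefix, each guess succeeds with probability at most $3/k$. Hence $\mathbb Eq^{N_c}\le(1+3q/k)^{|J|}\le e^{2q}$. Summing over $c$ gives $\mathbb Eq^{N_{c(\pi)}}\le2^{4q}$. By Jensen's inequality, the accuracy is at most $16q/(k\log q)$.

*Counting degrees.* Suppose that moving a class $i$ later in $\pi$ changes the leading vector of a test from $u$ to $u'$. The first coordinate, in the order $\pi$, at which $u$ and $u'$ differ must be $i$, since any other would remain first after the move. Thus $u'_i<u_i$.

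Call $(\pi,j)$ a *drop* if swapping positions $j$ and $j+1$ changes some leading vector, and let $\theta_j$ be the probability of this event. Move $\pi_j$ step by step to the end of the list. Each intermediate ordering is uniform, and each drop lowers the total exponent of that class in the $q$ leading vectors. Its expected initial total is therefore at least $\sum_{j'\ge j}\theta_{j'}$. Summing over $j$ gives
$$\sum_{j<k}j\,\theta_j\le qD. \tag{1}$$

Let $g\le k/3$. Suppose that the output on $(\pi,j)$ is correct and that the first $g$ steps contain no drop. The output then stays the same while that class passes through positions $j,\dots,j+g$. The events "the output is the class in position $j'$" are disjoint. So the success probability at $j$ is at most $1/(g+1)+\theta_j+\dots+\theta_{j+g-1}$.

By (1), the average over $J$ is at most $1/(g+1)+12gqD/k^2$. Taking $g=\lfloor k/(3\sqrt{qD})\rfloor$ bounds the accuracy by $7\sqrt{qD}/k$.

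Finally, if every input $(\pi,j)$ is classified correctly, then every $(\pi,j)$ with $j<k$ is a drop, and (1) gives $qD\ge\binom k2$. Lemma 2, applied to the uniform distribution on all these inputs, proves the last claim. ∎

**Corollary 1.** *For $k,q\ge2$, $d\ge k^2$ and $r>d$,*
$$\operatorname{acc}(\mathrm{WTA}_k,\mathrm{Code}_q;d,r)=\Theta\Big(\tfrac1k\min\Big\{k,\sqrt{q\log r/\log d},\,q/\log q\Big\}\Big).$$

*Proof.* Put $\Lambda=\log r/\log(d+1)$. Theorem 4(b) applies with $D=\lfloor\Lambda\rfloor$. For the upper bound take $D=\lceil4\Lambda\rceil$. If $D<k$, then $d\ge25$ and
$$\binom{D+d-k}{D+1}\ge(\sqrt d-1)^{D+1}\ge(d+1)^{(D+1)/4}>r,$$
so Theorem 4(a) applies. If $D\ge k$, then $\sqrt{q\Lambda}=\Omega(\min\{k,q\})$, and Theorem 4(a) with any sufficiently large degree is enough. In each case, conclude with Theorem 6. ∎

**Corollary 2.** *If $d\ge k+2$ and $d<r<\binom{d-k+1}2$, then codes of length $q$ achieve accuracy 1 if and only if $q\ge\binom k2$.*

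*Proof.* Apply Theorems 4 and 6 with $D=1$. AvA attains the bound. ∎

Thus AvA has exactly the optimal length until the number of features becomes quadratic. The OvA assumption would make $k$ signs determine the label. With polynomially many features, Corollary 1 gives tasks on which $k$ signs predict it with probability only $O(1/\sqrt k)$.

### 3.4 Comparison to Trees of Linear Threshold Gates

Rabin [Rab72] showed that finding a maximum without error takes $k-1$ adaptive polynomial tests. Bounded degree makes the obstacle persist when errors are allowed.

**Theorem 7.** *For $D\ge1$, $\operatorname{poly}(\mathrm{WTA}_k,\mathrm{Tree}_q;D)\le(qD+1)/k$. Equality holds when $D=1$ and $q<k$.*

*Proof.* Fix $\pi$ in Lemma 2. Each test is then, up to sign, a product of at most $D$ of the $\epsilon_i$. Make one uniformly random sign positive and the others negative. The path followed by the all-negative input involves at most $qD$ classes. All other choices of the positive class reach the same leaf, and at most one of them is classified correctly. For equality, hold a knockout tournament among the $q+1$ most probable classes. ∎

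**Observation 8** *Suppose $h(s)$ depends only on the signs of $s_1,\dots,s_n$. By Lemma 2 with $\pi$ fixed, $\operatorname{poly}(h,\mathcal S;D)$ equals the worst-case distributional accuracy of $\mathcal S$ with parities of at most $D$ bits as tests. Theorem 4 thus lifts all lower bounds for deterministic or randomized parity decision trees to arbitrary features. The smallest case, one test for the AND of two bits in $d=4$, has accuracy at most $3/4$ for every $r$, so the question of [HHP⁺22, BJ26] has a negative answer.*

## 4 Feature-Independent Bounds

We now prove Theorem 4(a). Put $p=d-n-1\ge1$, so that the hypothesis reads $r<\binom{D+1+p}{p}$. Examples have the form $x=(1,t,z)$, where $y=(t,z)\in\mathbb R^p\times\mathbb R^n$.

A *flat* is an affine map $a:\mathbb R^p\to\mathbb R^n$, and $\|a\|$ is its largest coefficient in absolute value. Vectors are regarded as constant flats. For a cube $I$, let $\nu_{a,I}$ be the law of $(t,a(t))$ with $t$ uniform in $I$, and put $\nu_a=\nu_{a,[0,1]^p}$. A *standard flat* has independent coefficients uniform in $[-1,1]$. Distances between laws are in total variation.

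The proof has two main steps. First, near a random flat $a$, each test is approximately a function of $z-a(t)$ times one of boundedly many positive weights. Second, comparing several tilted flats forces that function to be a polynomial on suitable subgrids.

### 4.1 Preliminaries

**Lemma 3 (Cross ratios).** *There is $R_0=R_0(r)$ such that every $R_0\times R_0$ matrix $M$ of rank at most $r$ with nonzero entries has a $2\times2$ submatrix satisfying $\big|\ln|M_{xi}M_{x'i'}/(M_{xi'}M_{x'i})|\big|\le1$.*

*Proof.* Suppose not, and color each $2\times2$ submatrix, with $x<x'$ and $i<i'$, by the sign of this logarithm. By the product Ramsey theorem [GRS90], a sufficiently large matrix has a square submatrix of order $(r+1)^2$ on which the color is constant. After reversing the columns if necessary, all the logarithms there exceed 1.

Keep every $(r+1)$-th row and column. The logarithms add, so they now exceed $(r+1)^2$. In the determinant of the remaining matrix of order $r+1$, undoing an inversion multiplies the absolute value of a term by more than $(r+1)!$. The diagonal term dominates, so the determinant is nonzero, a contradiction. ∎

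The next lemma uses only the freedom of a flat to move at one point while staying fixed at another. Related pseudorandomness of points and lines appears in [HHL22].

**Lemma 4 (Random flats).** *Let $a=a^0+\sigma\xi$ with $\xi$ standard, and let $v$ be a fixed flat with $\|v\|\le\sigma$.*

*(a) For every Borel set $E$ and every cube $I\subseteq[0,1]^p$ of side $\rho$,*
$$\mathbb E\big(\nu_{a+v,I}(E)-\nu_{a,I}(E)\big)^2=O\big(\sqrt{\|v\|/(\sigma\rho)}\big).$$

*(b) Let the $\sigma$-tube about $a^0$ be $\{(t,z):t\in[0,1]^p,\ |z-a^0(t)|_\infty\le2(p+1)\sigma\}$. If disjoint Borel sets $E_i$ each occupy at most an $\eta$ fraction of it, then $\mathbb E\sum_i\nu_{a+v}(E_i)^2=O(\eta^{1/(n+1)})$.*

*Proof.* (a) Put $\Delta_a(t)=1_E(t,a(t)+v(t))-1_E(t,a(t))$. The square is the average of $\Delta_a(t)\Delta_a(t')$ over $t,t'\in I$. There is a flat $v'$ with $v'(t)=v(t)$, $v'(t')=0$ and $\|v'\|=O(\|v\|/|t_1-t_1'|)$.

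With $F(a)=1_E(t,a(t))\Delta_a(t')$, the product equals $F(a+v')-F(a)$. Since $|F|\le1$, its expectation is $O(\|v'\|/\sigma)$. Pairs with $|t_1-t'_1|<\theta\rho$ have probability at most $2\theta$. The total is $O(\theta+\|v\|/(\sigma\rho\theta))$, and we optimize $\theta$.

(b) The expectation is the probability that two independent points from $\nu_{a+v}$ fall in the same $E_i$. Both lie in the tube. Given $t,t'$, their $z$-coordinates have joint density at most $(4\sigma^2|t_1-t_1'|)^{-n}$. Discarding pairs with $|t_1-t_1'|<\theta$ gives the bound $O(\theta+\eta\theta^{-n})$. Take $\theta=\eta^{1/(n+1)}$. ∎

**Lemma 5 (Random scales).** *Color $[0,1]^p$ with $N$ Borel colors, and fix $u\in\mathbb Z^p$. Choose $t_0\in[0,1]^p$ and $\iota\in\{1,\dots,2^m\}$ uniformly. Put $\rho=2^{-m\iota}$ and $I_u=t_0+\rho u+[0,2^{-m}\rho]^p$. As $m\to\infty$, the expected distance between the color distributions on $I_u$ and $I_0$ is $O(N2^{-m/2})$.*

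*Proof.* The cubes leave $[0,1]^p$ with probability $O(2^{-m})$, which may be ignored. Let $F$ be the indicator of one color. As a function of $t_0$, the difference of its two averages is obtained from $F$ by a Fourier multiplier. At frequency $\theta$ this multiplier has size
$$O\big(\min\{1,\ \rho|\theta|,\ (2^{-m}\rho|\theta|)^{-1}\}\big).$$
The squares of these bounds sum over $\iota$ to $O(1)$, since they form two geometric series and at most one further term. By Plancherel's theorem the mean square difference is $O(2^{-m})$. Take square roots and sum over the colors. ∎

### 4.2 The Hard Tasks

Fix $\alpha'<\operatorname{acc}(h,\mathcal S;d,r)$, and let $q$ be the number of tests of $\mathcal S$. Fix also a finite set $U\subset\mathbb R^n$ and a distribution $\mu_U$ on its regular points. These will be specified in Section 4.5.

We let $m\to\infty$. Implied constants may depend on anything fixed before $m$, but not on the features. "With high probability" (w.h.p.) means with probability $1-o(1)$.

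**Definition 9 (Chain)** Put $K=2^{4^m}$, $\sigma_i=K^{-2i}$, $\tau_i=\sigma_i/K$ and $\sigma'_i=\tau_i/m$. Starting from $\lambda_0=0$, define for $i=1,\dots,m$
$$a_i=\lambda_{i-1}+\sigma_i\xi_i,\qquad b_i=a_i+\sigma_i'\xi_i',\qquad \lambda_i=b_i+\tau_is_i .$$
Here $\xi_i,\xi'_i$ are standard flats, $s_i$ is uniform in $U$, and all are independent. Choose $j\in\{2,\dots,m\}$ uniformly and independently. The *past* consists of $j$ and the chain at levels below $j$.

For a level $i$ and a flat $a$ with $\|a\|\le1$, the task $(i,a)$ has scores $Wx=(z-a(t))/\tau_i$. To generate an example, draw a standard flat $\xi'$, a point $s\sim\mu_U$ and $y\sim\nu_{a+\sigma_i'\xi'+\tau_is}$. Then round $y$ to a finite grid $X_m$ of mesh $\sigma'_m$ that covers all such points. Since $Wx=s+O(1/m)$, for large $m$ the score vector is regular and has label $h(s)$.

By the choice of $\alpha'$, some feature space $\Phi$ on $X_m$ of dimension at most $r$ achieves accuracy $\alpha'$ on all these tasks. Extend its functions to $\mathbb R^{p+n}$ by rounding. For each task choose such a hypothesis. Subtracting small constants makes its tests nowhere zero. There are finitely many sign patterns on $X_m$, so the choice can be made measurable in $a$.

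Let $T_i$ and $f_{i,1},\dots,f_{i,q}$ be the decoder and tests chosen for $(i,a_i)$. We call these tests the *functions of level $i$*, and regard functions with different indices as distinct.

### 4.3 Profiles

**Definition 10 (Colors)** For each pair $f,f'$ of functions, taken in a fixed order, the *bin* of $y$ is $\lfloor m\ln|f(y)/f'(y)|\rfloor$. Let $i$ be the later of their levels, and let $1/\eta$ be an integer.

The *marks* are the quantiles of the bin of orders $\eta,2\eta,\dots,1$, under the uniform measure on the $\sigma_i'$-tube about $a_i+\tau_is_i$. A *gap* is a maximal interval of unmarked integers, identified with the set of points whose bin lies in it. Each gap occupies at most an $\eta$ fraction of the tube.

The *color* of $y$ at level $i$ records the signs of all functions of level at most $i$, and the mark or gap of $y$ for each pair of them. We use a coarse coloring $\chi_i$ with $\eta=m^{-C}$, and a finer coloring $\chi_i^*$ with $\eta=m^{-C^*}$. The integers $C<C^*$ are chosen below. Two functions are *tied* at $y$ if their bin at $y$ is a coarse mark.

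A color is determined by the signs of $O(m^2/\eta)$ members of $\Phi$. The number of colors is therefore $O((m^2/\eta)^r)$, which is polynomial in $m$. The colorings of level $i$ do not depend on $\xi_i'$ or on later randomness. Moreover, $\|\lambda_{i'}-\lambda_i\|\le2\sigma_{i+1}$ for $i'>i$. Lemma 4 now gives two facts.

**(F1)** Let $\zeta$ be the largest $\nu_{\lambda_i}$-measure of a coarse gap of level at most $i$, maximized over $i$. Then $\mathbb E\zeta^2=O(m^{3-C/(n+1)})$. The corresponding quantity $\zeta^*$ for fine gaps satisfies the same bound with $C^*$.

**(F2)** Let $v$ be independent of the chain up to level $i$, with $\|v\|\le2^{-m/2}\sigma_i'$. Then the laws of $\chi_i^*$ under $\nu_{\lambda_i}$ and $\nu_{\lambda_i+v}$ have expected distance $o(1)$, uniformly in $i$ and $v$. This applies in particular to $v=\lambda_{i'}-\lambda_i$.

Call $\chi^*_{j-1}(y)$ the *old color* of $y$.

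**Lemma 6 (Profiles).** *For suitable $C,C^*$, the past assigns to each old color $\omega$ a set $\mathcal W(\omega)$ of at most $R_0$ functions, with the following property.*

*For each $l\le q$ and each nonempty $V\subseteq U$, the past, $a_j$, $\xi_j'$ and $\omega$ determine a weight $w\in\mathcal W(\omega)$, a number $c>0$, and a profile $G_{l,V}:V\to[-1,1]$ with $\max|G_{l,V}|=1$. The sign $\varepsilon_l(s)$ of $G_{l,V}(s)$ does not depend on $V$.*

*For every $s\in V$, and uniformly over flats $v$ that depend only on $j$ and satisfy $\|v\|\le2^{-m/2}\sigma_j'$, a point $y\sim\nu_{b_j+\tau_js+v}$ satisfies w.h.p.*
$$\frac{f_{j,l}(y)}{c\,|w(y)|}=G_{l,V}(s)+O(1/m), \tag{2}$$
*where $\omega$ is the old color of $y$.*

*Proof. Ties are common.* Fix the chain and $R_0$ functions. Let $\theta$ be the $\nu_{\lambda_m}$-measure of the set on which no two of them are tied. If $\theta>0$, sample $R_0$ independent points from $\nu_{\lambda_m}$ conditioned on this set.

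By Lemma 3, for some pair of functions, two of the points have bins differing by at most $m+1$. For given points and functions this has probability at most $(2m+3)\zeta/\theta$. Hence $\theta=O(m\zeta)$.

Take a union bound over the $O(m^{R_0})$ choices of functions. By (F1), if $C$ is large, then w.h.p. a point $y\sim\nu_{\lambda_m}$ has a tie among every $R_0$ functions. At such a point, fewer than $R_0$ levels contain a function that is tied to no function of an earlier level. Indeed, such functions, one from each of these levels, are pairwise untied.

Call a value of $\chi_j$ *good* if every function of level $j$ is tied to one of an earlier level, and every $R_0$ functions of levels below $j$ contain a tie. Since $j$ is uniform, $\chi_j(y)$ is good w.h.p. under $\nu_{\lambda_m}$. By (F2), the same holds under $\nu_{\lambda_j}$.

*New colors are predictable.* We use an entropy increment, as in [Tao06]. Given the chain, the entropies under $\nu_{\lambda_m}$ satisfy
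$$\sum_{i=2}^mH(\chi_i\mid\chi_{i-1})\le H(\chi_m)=O(\log m).$$
The least error in predicting $\chi_i$ from $\chi_{i-1}$ is at most $H(\chi_i\mid\chi_{i-1})$. For the random level $j$, its expectation is therefore $o(1)$. By (F2), the best predictor $\Psi$ under $\nu_{\lambda_j}$ also has expected error $o(1)$. This predictor depends only on the chain up to level $j$.

For each coarse color $\bar\omega$ of level $j-1$, let $\mathcal W(\bar\omega)$ be a maximal set of pairwise untied functions of levels below $j$. If it has $R_0$ or more members, replace it by any one of them. Fine colors inherit these sets.

Now fix the past, $a_j$, $\xi'_j$, $\bar\omega$ and $l$, and consider each possible value $s$ of $s_j$. If $\Psi(\bar\omega)$ is good, at most two ties connect $f_{j,l}$ to some $w_s\in\mathcal W(\bar\omega)$. Their marks and the sign of $f_{j,l}$ give a number $g_s\ne0$ such that
$$f_{j,l}(y)=(1+O(1/m))\,g_s|w_s(y)|\quad\text{whenever }\chi_j(y)=\Psi(\bar\omega). \tag{3}$$
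If $\Psi(\bar\omega)$ is not good, choose $g_s\neq0$ and $w_s\in\mathcal W(\bar\omega)$ arbitrarily.

*One weight suffices.* Fix a representative point $y^*$ of each fine color $\omega$ within $\bar\omega$. Let $s^*\in V$ maximize $|g_sw_s(y^*)|$, and put
$$w=w_{s^*},\qquad c=|g_{s^*}|,\qquad G_{l,V}(s)=\frac{g_s|w_s(y^*)|}{c\,|w(y^*)|}.$$

Call a fine gap of the pair $w_s,w_{s'}$ *critical* if one of its bins is compatible with $1/m\le|g_sw_s/(g_{s'}w_{s'})|\le1$. Each choice of $\bar\omega,l,s,s'$ gives $O(m\log m)$ critical gaps. Their total number is thus bounded by a power of $m$ that does not depend on $C^*$. By (F1), if $C^*$ is large, a point $y\sim\nu_{\lambda_j}$ avoids all of them w.h.p.

Let $y$ be such a point of old color $\omega$, and compare the ratio $|g_sw_s|/(c|w|)$ at $y$ and at $y^*$. If $w_s=w$, or if their bin is a fine mark, the two values agree within a factor $e^{1/m}$. Otherwise both lie in an interval that misses $[1/m,1]$. The value at $y^*$ is at most 1, so both are then below $1/m$. In either case, (3) gives (2).

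We have shown that (2) holds w.h.p. under $\nu_{\lambda_j}$, on a union of color classes of $\chi_j^*$. By (F2) it also holds w.h.p. under $\nu_{\lambda_j+v}$. Finally, condition on $s_j=s$, an event of constant probability. ∎

**Definition 11 (Limit Profiles)** Given the past, let $\omega$ be the old color of a point from $\nu_{\lambda_{j-1}}$, drawn independently of $a_j$ and $\xi'_j$. The tuple $(T_j,(\varepsilon_l),(G_{l,V}))$ takes values in a fixed compact space. Pass to a subsequence of $m$ along which it converges in law, and denote the limit by $(T,(\varepsilon_l),(G_{l,V}))$.

In the limit, $\max|G_{l,V}|=1$ and $\varepsilon_lG_{l,V}\ge0$. By (2) with $V=\{s\}$, the tests have the signs $\varepsilon_l(s)$ w.h.p. By (F2) at level $j-1$, the old color of an example has asymptotically the law used in Definition 11. Hence
$$\mathbb E\ \mu_U\{s:\ T(\varepsilon_1(s),\dots,\varepsilon_q(s))\text{ is correct for }h(s)\}\ \ge\ \alpha'. \tag{4}$$

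### 4.4 Rank-Based Bounds

**Definition 12 (Pattern)** A *window* of side $L$ is a set $V=s_0+\kappa\{0,\dots,L-1\}^n$, which we identify with $\{0,\dots,L-1\}^n$. A *pattern* for $V$ consists of a finite set $\mathcal A$ of flats with integer coefficients and a finite set $\Gamma\subset\mathbb Z^p\times\mathbb Z^n$, such that $z+A(u)\in V$ for all $(u,z)\in\Gamma$ and $A\in\mathcal A$.

Given functions $G_A$ on $V$, the *matrix* of $\mathcal A'\subseteq\mathcal A$ has rows $(u,z)\in\Gamma$, columns $A\in\mathcal A'$ and entries $G_A(z+A(u))$.

**Lemma 7 (Coupling).** *Fix $l$, a window $V\subseteq U$ and a pattern for $V$. There are jointly distributed functions $(G_A)_{A\in\mathcal A}$, each with the law of the limit profile $G_{l,V}$, such that almost surely $\mathcal A$ splits into at most $R_0$ parts whose matrices have rank at most $r$.*

*Proof.* Return to finite $m$, and choose $t_0,\rho$ as in Lemma 5, independently of the chain. Put
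$$v_A(t)=-\tau_j\kappa\,A\big((t-t_0)/\rho\big).$$
Then $\|v_A\|=o(\sigma_j)$. So, given the past, $t_0$ and $\rho$, the laws of $a_j+v_A$ and $a_j$ are at distance $o(1)$.

Let $\omega$ be the old color of a point from $\nu_{\lambda_{j-1},I_0}$. Let $f_A,G_A,w_A,c_A$ be the test, profile, weight and constant obtained with $a_j+v_A$ in place of $a_j$, keeping $\xi_j'$ fixed. A random point of $I_0$ is asymptotically uniform in $[0,1]^p$. Each $G_A$ therefore converges in law to the limit profile.

For $(u,z)\in\Gamma$, let its *cloud* consist of the points
$$y=\big(t,\ b_j(t)+\tau_j(s_0+\kappa z)\big),\qquad t=t_0+\rho(u+2^{-m}\vartheta),\quad \vartheta\in[0,1]^p .$$
Such a point lies on the flat $b_j+v_A+\tau_js+v$, where
$$s=s_0+\kappa(z+A(u)),\qquad v=\tau_j\kappa2^{-m}(A(\vartheta)-A(0)).$$
Given $\vartheta$, the pair $(a_j+v_A,t)$ is at distance $o(1)$ from a pair consisting of $a_j$ and an independent uniform $t$. Lemma 6 applies. Thus w.h.p. a random point of the cloud satisfies (2), for its own old color, for all $A\in\mathcal A$. Call such a point *faithful*.

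The cloud lies over $I_u$, on a flat within $2\sigma_j$ of $\lambda_{j-1}$. The ratio $\sigma_j/(\sigma'_{j-1}2^{-m}\rho)$ is superpolynomially small. By Lemma 4(a), applied to $\xi'_{j-1}$, the law of the old color on the cloud has expected distance $o(1)$ from its law under $\nu_{\lambda_{j-1},I_u}$. By Lemma 5, we may replace $I_u$ with $I_0$.

The colors that have no faithful point in a given cloud have expected mass $o(1)$ on that cloud. They therefore also have expected mass $o(1)$ under the law of $\omega$. So w.h.p. every cloud contains a faithful point $y_{u,z}$ of the one color $\omega$.

Split $\mathcal A$ according to $w_A\in\mathcal W(\omega)$. On the part with weight $w$, the matrix with entries $f_A(y_{u,z})/(c_A|w(y_{u,z})|)$ has rank at most $\dim\Phi\le r$. By (2), it is within $O(1/m)$ of the matrix of that part. Rank at most $r$ is a closed condition, so any subsequential limit of the joint law of $(G_A)$ has the stated property. ∎

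Call a function on a window *$Q$-polynomial* if, on each residue class modulo $Q$, it agrees with a polynomial of total degree at most $D$. The next lemma refines the classical fact that ridge functions in distinct directions are independent modulo polynomials [DS84]. The quadratic offsets in its proof keep all the differences inside the window.

**Lemma 8 (Ridge functions).** *For each $\gamma\in(0,1)$ there is an integer $Q\ge2$ with the following property. On any window of sufficiently large side, the functions that are not $Q$-polynomial are covered by $N_0=2n+(nr)^n$ Borel classes. Each class has a pattern such that, whenever $|\mathcal A'|\ge\gamma|\mathcal A|$ and all $G_A$ with $A\in\mathcal A'$ belong to the class, the matrix of $\mathcal A'$ has rank greater than $r$.*

*Proof.* Put $R=\lceil(r+1)/\gamma\rceil$, $Q=R!$ and $B=rQ$.

*Nonvanishing differences.* For each of the $2n$ signed coordinate vectors $\mathbf e$, take the class of functions $G$ for which some point $x$ satisfies
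$$x,\ x-\mathbf e,\ \dots,\ x-3BR^2\mathbf e\in V\qquad\text{and}\qquad\sum_{\theta=0}^r(-1)^\theta\binom r\theta G(x-\theta Q\mathbf e)\ne0 .$$
Use the flats $A_i(u)=(iu_1-Bi^2)\mathbf e$ for $1\le i\le R$. Let $\Gamma$ contain all $(u,z)$ with $|u|_\infty\le3BR$ and $z+A_i(u)\in V$ for every $i$.

Take $r+1$ columns from this class. Let $i$ be one of them, with witness $x$. Start at the row with $u=(2Bi,0,\dots,0)$ and $z+A_i(u)=x$. For each of the other $r$ columns $i'$, define a step by
$$\Delta u_1=Q/(i'-i),\qquad\Delta z=-i'\,\Delta u_1\,\mathbf e .$$
This step preserves $z+A_{i'}(u)$ and changes $z+A_i(u)$ by $-Q\mathbf e$.

After any subset of the steps, $u_1=2Bi+u'$ with $|u'|\le B$. For every $i''\le R$,
$$A_{i''}(u)-A_i(u)=\big((i''-i)u'-B(i''-i)^2\big)\mathbf e ,$$
and the coefficient lies in $[-2BR^2,0]$. All these rows therefore belong to $\Gamma$.

The alternating sum over subsets of the steps annihilates the other $r$ columns, but not column $i$. Since $i$ was arbitrary, the $r+1$ columns are independent.

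*High degree.* Suppose that $G$ lies in none of these classes and that the side is at least $6BR^2$. Every progression of $r+1$ points in a coordinate direction, with step $Q$, has the required room behind one of its two ends. So all such $r$-th differences vanish. On each residue class, $G$ is then a polynomial of degree below $r$ in each variable.

If $G$ is not $Q$-polynomial, one of these polynomials has total degree $D'$ with $D<D'<nr$. Its top homogeneous part is nonzero at some $\mathbf e\in\{1,\dots,nr\}^n$. This defines one class for each such $\mathbf e$.

For this class use the flats $A_\beta(u)=Q(\beta\cdot u)\mathbf e$ with $\beta\in\{1,\dots,R'\}^p$, where $R'>(nr)^2Q^n/\gamma$. Use the rows $(u,x+Qu_0\mathbf e)$ with $(u_0,u)\in\{0,\dots,nr\}^{p+1}$ and $x\in\{0,\dots,Q-1\}^n$. These form a pattern for every sufficiently large window.

Within $\mathcal A'$, some set containing at least a $\gamma/(nrQ^n)$ fraction of all $\beta$ shares the residue $x$ and the degree $D'$. On the rows with this $x$, column $\beta$ is a polynomial in $(u_0,u)$ whose top part is a nonzero multiple of $(u_0+\beta\cdot u)^{D'}$.

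These powers span all forms of degree $D'$. Otherwise a nonzero polynomial of degree at most $D'$ in $\beta$ would vanish on more than a $D'/R'$ fraction of the grid, contrary to the Schwartz–Zippel lemma. Polynomials of degree $D'$ are determined by their values on the chosen rows. The rank is therefore at least $\binom{D'+p}p\ge\binom{D+1+p}{p}>r$. ∎

In the coupling of Lemma 7, each part has fewer than $\gamma|\mathcal A|$ members in the class belonging to the pattern. Taking expectations shows that this class has probability at most $R_0\gamma$. Thus, for every sufficiently large window $V\subseteq U$,
$$\Pr[G_{l,V}\text{ is not }Q\text{-polynomial}]\le N_0R_0\gamma. \tag{5}$$

### 4.5 Proof of Theorem 4(a)

Let $\mu$ be a finitely supported distribution on regular points, and let $\alpha$ be the best accuracy under $\mu$ with polynomials of degree at most $D$. It suffices to show that $\alpha'\le\alpha$.

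Replace $\mu$ by its convolution with the uniform distribution on a small cube centered at the origin. Choose the cube so that $h$ is constant near each of its translates by a support point. Translation preserves degree, so the bound $\alpha$ remains valid. Fix a large cube containing the support. Let $\varphi$ be the density of $\mu$ relative to the uniform distribution on it. This is a bounded step function.

Given $\delta\in(0,1)$, take $\gamma=\delta/(N_0R_0)$, and let $Q$ be as in Lemma 8. Choose an integer $H$ with $(1-Q^{-n})^{H/2}\le\delta$, and then a large integer $L$. Divide the large cube into $(Q^HL)^n$ equal subcubes. Let $U$ be the set of their centers, and let $\mu_U$ be proportional to $\varphi$.

Independently of the limit profiles, choose windows $U=V_0\supset V_1\supset\dots\supset V_H$, where $V_{i+1}$ is a uniformly random residue class of $V_i$ modulo $Q$. Say that step $i$ *succeeds* for test $l$ if $G_{l,V_i}$ is $Q$-polynomial and is not identically zero on $V_{i+1}$.

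By (5) and Markov's inequality, with probability at least $1-2\delta$ the profile is $Q$-polynomial at half or more of the steps. Since $\max|G_{l,V_i}|=1$, each such step succeeds with conditional probability at least $Q^{-n}$. So, with probability at least $1-3q\delta$, every test has a successful step.

In that event there are nonzero polynomials $P_1,\dots,P_q$ of degree at most $D$ such that $\varepsilon_l=\operatorname{sign}P_l$ on $V_H$, except at their zeros. The window $V_H$ has side $L$, so the zeros occupy at most a $qD/L$ fraction of it.

Within each small cube of the support, consider the set on which $T(\operatorname{sign}P_1,\dots,\operatorname{sign}P_q)$ is correct. It meets every axis-parallel line in $O(qD+1)$ intervals. Replacing sums by integrals one coordinate at a time shows that its density in $V_H$ is within $O(1/L)$ of its relative volume. Consequently,
$$\frac1{|V_H|}\sum_{s\in V_H}\varphi(s)\,\mathbf 1\big[T(\varepsilon_1(s),\dots,\varepsilon_q(s))\text{ is correct for }h(s)\big]\le\alpha+O(1/L).$$

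A uniform point of $V_H$ is uniform in $U$, and the mean of $\varphi$ on $U$ is $1+O(1/L)$. Taking expectations and using (4) gives
$$\alpha'\le\alpha+3q\delta\max\varphi+O(1/L),$$
where the implied constant does not depend on $L$. Let $L\to\infty$ and then $\delta\to0$. ∎

## 5 Conclusions

For problems defined by linear scores, designing features for a reduction to binary classification amounts, in the worst case, to choosing a polynomial degree. For WTA, degree $D$ saves only a factor $\Theta(D)$ over the quadratic cost of AvA, and no number of features brings the cost below order $k\log k$. The linear sorting functions of [HRZ02] represent the same targets with $k$ weight vectors and no added features, because they compare real scores before discarding their magnitudes.

The bounds apply to decoders that see only signs, and to features fixed before the task. The hard data sets have extremely small margins, and the proof gives no useful bound on their size. Quantitative versions, and versions for features built from the training sample, remain open.
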